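\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm, hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\ord}{ord}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Generic radii and the typical distance to a rank-metric code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B05, 94B70, 94B75, 14N07}
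\keywords{Rank-metric codes, coset weights, smoothing, random errors, generic rank, generalized radii.}

\begin{document}
\begin{abstract}
We associate to a linear rank-metric code $C\subsetneq\FF_q^{m\times n}$ its generic radii. They are defined by puncturing over the algebraic closure, do not change under field extension, and can be computed in randomized polynomial time. We prove that, over every finite field, almost all matrices are at distance $\gamma\pm O(\sqrt{\gamma\log L}+\log L)$ from $C$, where $\gamma$ is the first generic radius and $L=mn\log_2q$. Within the same window, the syndrome of a sum of random rank-one matrices passes from far from uniform to nearly uniform. We also show that a code which corrects $\eta$ generic row erasures together with $\eta$ generic column erasures corrects almost all errors of rank $\eta-O(\sqrt{\eta\log L}+\log L)$ under nearest codeword decoding. Finally, we prove that a field extension changes the generalized radii of a code by at most the optimal factor $2$, up to error terms of the same kind.
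\end{abstract}
\maketitle

\section{Introduction}

Let $V=\FF_q^{m\times n}$ be endowed with the rank metric, let $N=mn$, and let $C\subsetneq V$ be a linear code. Denote by $B_r$ the set of matrices of rank at most $r$. The numbers $|C+B_r|$ encode the weights of the cosets of $C$. They determine its covering radius, the distance from $C$ of a typical matrix, and the proportion of errors that $C$ corrects.

These numbers are hard to estimate for a given code. General bounds on the covering radius appear in~\cite{GY08,BR17} and a geometric description for $\FF_{q^m}$-linear codes appears in~\cite{MNV26}. The typical distance is usually bounded from below by comparing volumes and from above by a second moment computation in the dual code, see~\cite{DDRT23} for the Hamming metric. The two estimates agree for random codes, but they may be far apart in general. Camps-Moreno, Gorla, and L\'opez~\cite{CGL25} introduced code distances and generalized radii, see also~\cite{APV26}, and proposed to follow the invariants of a code through all extensions of its base field. This suggests the question that we study: how much of the behavior of a code over $\FF_q$ can be read from its extension to a very large field?

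We show that in the rank metric the large field gives the right answer to first order, for every code and even for $q=2$, as soon as the radii involved are more than logarithmic. Extend $C$ to the algebraic closure, puncture it in $r$ generic rows and $r$ generic columns, and let $\delta_r$ be the codimension of the resulting code. Let $\gamma$ be the least $r$ with $\delta_r=0$, and let $\eta$ be the largest $r$ for which the puncturing is injective on the code. Precise definitions are in Section~\ref{prelim}. For $0<\varepsilon<1$ we let
\begin{equation}\label{window}
\lambda=\ln\frac{3N\log_2q}{\varepsilon}\qquad\text{and}\qquad w(r)=\kappa\big(\sqrt{r\lambda}+\lambda\big),
\end{equation}
where $\kappa$ is a sufficiently large absolute constant. Let $E_R=\sum_{j=1}^Rx_jy_j^T$, where the $x_j\in\FF_q^m$ and $y_j\in\FF_q^n$ are independent and uniform.

\begin{theorem}\label{thm:cutoff}
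Let $C\subsetneq V$ be a linear code.
\begin{enumerate}
\item If $0\leq R\leq\gamma-\log_q(\gamma/\varepsilon)-3$, then $|C+B_R|\leq\varepsilon|V|$.
\item If $R\geq\gamma+w(\gamma)$, then the class of $E_R$ in $V/C$ is within total variation distance $\varepsilon$ of the uniform distribution. In particular, $|C+B_R|\geq(1-\varepsilon)|V|$.
\end{enumerate}
\end{theorem}

Thus, when $\lambda=o(\gamma)$, the typical distance from $C$ and the amount of noise needed to smooth $C$ both equal $(1+o(1))\gamma$. Equivalently, the random walk whose steps are the values of an arbitrary bilinear map has a cutoff at the generic rank. More generally, the whole sequence $\log_q|C+B_r|$ agrees with $N-\delta_r$ up to a small shift of the index, see Corollary~\ref{cor:upper} and Corollary~\ref{cor:lower}. Our second result concerns decoding.

\begin{theorem}\label{thm:decoding}
Let $C\subsetneq V$ be a linear code and let $1\leq R\leq\eta-w(\eta)$. With probability at least $1-\varepsilon$, a uniformly random matrix $E$ of rank $R$ is the only matrix of rank at most $R$ in $E+C$.
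\end{theorem}

We do not claim that the decoder is efficient, and we prove that $\eta$ is the correct threshold only over large fields, see Remark~\ref{rmk:converse}. The logarithmic term in Theorem~\ref{thm:cutoff}(2) is necessary. There is no counterpart of that theorem in the Hamming metric: a direct sum of $u$ binary Hamming codes of redundancy $s$ has covering radius $u$, while almost all words over a large extension field are at distance $us$ from it.

Computing generic ranks from sums of tangent spaces goes back to Terracini. For matrix completion it is used in~\cite{KTT15,BBS20}. Over $\mathbb{R}$, ranks larger than the generic one may be typical~\cite{BT15,BBS20}. Over $\FF_q$, estimates of Lang--Weil type turn dimensions into point counts if $q$ is large compared with the degrees involved, which here may be exponential in $N$. For the zero set of a bilinear map over a small field, codimension and logarithmic density agree up to a constant factor~\cite{AKZ21,CM21}. Our results concern the image instead, and no constant factor is lost. The rule that a rank error costs as much as two erasures is classical for bounded distance decoding~\cite{SKK08}. Random errors and random erasures are compared for arbitrary binary block codes in~\cite{HSS21}.

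We proceed as follows. Section~\ref{prelim} fixes the notation. In Section~\ref{counting} we bound $|C+B_r|$ from above by integrating over $\FF_q[[t]]$. Section~\ref{random} shows that random vectors over $\FF_q$ do almost as well as the best possible vectors. In Section~\ref{errors} we apply this to entropy functions and complete the proofs of the two theorems. Section~\ref{comparison} deals with generalized radii and asymptotic code distances, and contains examples on sharpness.

\section{Preliminaries}\label{prelim}

Throughout, $n\leq m$, $C\subsetneq V$ is an $\FF_q$-linear code of dimension $k$, and $\FF$ is the algebraic closure of $\FF_q$. For a field $K\supseteq\FF_q$, let $C_K$ be the span of $C$ in $V_K=K^{m\times n}$. We write $x\otimes y=xy^T$. For subspaces $X\subseteq K^m$ and $Y\subseteq K^n$, let
$$\cA(X,Y)=X\otimes K^n+K^m\otimes Y.$$
Its elements have rank at most $\dim X+\dim Y$. For $z=(z_1,\ldots,z_r)$ with $z_j=(x_j,y_j)\in K^{m+n}$, let
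$$T(z)=C_K+\cA(\langle x_1,\ldots,x_r\rangle,\langle y_1,\ldots,y_r\rangle).$$
Then $T(z)/C_K$ is the image of the linear map
\begin{equation}\label{beta}
\beta_z:(K^{m+n})^r\to V_K/C_K,\qquad (u_j,v_j)_j\mapsto\sum_{j=1}^r(x_j\otimes v_j+u_j\otimes y_j),
\end{equation}
whose entries are linear forms in $z$ with coefficients in $\FF_q$.

\begin{definition}[Generic radii]
Let $\delta_r=\delta_r(C)$ be the least codimension of $T(z)$ for $z\in(\FF^{m+n})^r$. For $1\leq i\leq N-k$, the {\bf $i$-th generic radius} of $C$ is
$$\gamma_i=\gamma_i(C)=\min\{r\ :\ \delta_r<i\}.$$
We write $\gamma=\gamma_1$. The {\bf generic erasure radius} $\eta$ is the largest $r\leq n$ such that $C_\FF\cap\cA(X,Y)=0$ for some $X\subseteq\FF^m$ and $Y\subseteq\FF^n$ of dimension $r$.
\end{definition}

The number $\delta_r$ is the corank of~\eqref{beta} over the field of rational functions in $z$. So it does not change under field extension, and it is attained on a nonempty Zariski open set. By the Schwartz--Zippel Lemma, it can be computed by evaluating at random points over a field with more than $2N$ elements. The same holds for $\eta$, which is the largest $r\leq n$ with $\delta_r=(m-r)(n-r)-k$. Since a proper subspace misses some matrix of rank one, $\delta_r$ decreases strictly until it vanishes. Hence $1\leq\gamma\leq n$ and
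\begin{equation}\label{strict}
\delta_{\gamma-j}\geq j\qquad\text{for }0\leq j\leq\gamma.
\end{equation}

A uniformly random matrix over $\FF_q$ has full rank with probability at least $1/4$. If its size is $a\times b$, the expected dimension of its kernel in $\FF_q^b$ is at most $q^{b-a}$. Entropies $H$ are taken in base $q$. Besides the standard properties of entropy, we use the next two results.

\begin{proposition}[\cite{DKSS13}]\label{SZ}
The average multiplicity of a nonzero polynomial $Q\in\FF_q[y_1,\ldots,y_e]$ at the points of $\FF_q^e$ is at most $\deg(Q)/q$.
\end{proposition}

Let $\OO=\FF_q[[t]]$. On its field of fractions, $\ord$ is the $t$-adic valuation and $|a|=q^{-\ord a}$. The Haar measure is normalized to be a probability on $\OO^e$.

\begin{proposition}[{\cite[Section 7.4]{I00}}]\label{cov}
Let $\Delta\subseteq\FF_q((t))^e$ be open and let $\Phi:\Delta\to\FF_q((t))^e$ be analytic and injective, with nowhere vanishing Jacobian. Then $\Phi(\Delta)$ has measure $\int_\Delta|\det\Phi'|$.
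\end{proposition}

\section{Counting the cosets of small weight}\label{counting}

In this section we prove the following bound. Notice that no degree appears in it.

\begin{theorem}\label{thm:count}
Let $1\leq r\leq R$ and $M\geq0$ be integers, and let $\omega=(M+rq^{-M})/(q-1)$. There is an integer $0\leq\mu\leq m+n$ such that
$$|C+B_r|\leq q^{N-\delta_R-(R-r-\omega)\mu}.$$
\end{theorem}

We will construct a random linear space of small dimension, which contains any given element of $C+B_r$ with a probability that we can bound from below. If $\delta_R=0$ we may take $\mu=0$, so assume that $\delta_R>0$.

Let $K=\FF_q((t))$. For $z\in(K^{m+n})^R$ define
$$\hat X(z)=\{x\ :\ x\otimes K^n\subseteq T(z)\},\qquad\hat Y(z)=\{y\ :\ K^m\otimes y\subseteq T(z)\},$$
$$L(z)=\hat X(z)\oplus\hat Y(z)\subseteq K^{m+n},\qquad S(z)=C_K+\hat X(z)\otimes\hat Y(z).$$
Notice that $z_1,\ldots,z_R\in L(z)$. Let $U_0$ be the Zariski open set where $\codim T(z)=\delta_R$. On $U_0$, the spaces $\hat X(z)$ and $\hat Y(z)$ are locally kernels of matrices of regular functions. Let $U\subseteq U_0$ be the nonempty Zariski open set where both have the least possible dimension, and let $\mu=\codim L(z)$ for $z\in U$.

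The next lemma is proved by differentiating a kernel of constant dimension. This is a classical device for spaces of matrices and for contact loci of secant varieties, see~\cite{F62,CC02}.

\begin{lemma}\label{tangent}
Let $z\in U$.
\begin{enumerate}
\item If $z'\in L(z)^R\cap U_0$, then $z'\in U$ and $L(z')=L(z)$.
\item $\codim S(z)\geq\delta_R+R\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $T(z')\subseteq T(z)$ and the dimensions agree. So $T(z')=T(z)$, and this space determines $L$.

(2) For the trace inner product, $T(z)^\perp$ consists of the $P\in C_K^\perp$ such that $x_j^TP=0$ and $Py_j=0$ for all $j$. The columns of these matrices span $\hat X(z)^\perp$ and their rows span $\hat Y(z)^\perp$. Let $P\in T(z)^\perp$, $\hat x\in\hat X(z)$, and $\hat y\in\hat Y(z)$. Since the dimensions are constant on $U$, by Cramer's rule $P$ and $\hat x$ extend to sections of $T^\perp$ and $\hat X$ which are regular near $z$. Denote by a dot the derivative at $z$ in a fixed direction. Differentiating $\hat x^TP=0$ and multiplying by $\hat y$ gives $\hat x^T\dot P\hat y=0$, because $P\hat y=0$. As $\dot P\in C_K^\perp$, we obtain $\dot P\in S(z)^\perp$.

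The linear map
$$S(z)^\perp\to(K^{m+n})^R,\qquad P'\mapsto(P'y_j,\ P'^Tx_j)_{j=1}^R,$$
has kernel $T(z)^\perp$. It sends $\dot P$ to $-(P\dot y_j,P^T\dot x_j)_j$, as one sees by differentiating $Py_j=0$ and $P^Tx_j=0$. As $P$ and the direction vary, these vectors span $(\hat X(z)^\perp\oplus\hat Y(z)^\perp)^R$, which has dimension $R\mu$.
\end{proof}

We also need an inequality of Remez type. The determinant below has degree up to $r\mu$, and using only this would cost a constant factor in the radius. We avoid the loss by restricting it to a curve built from Frobenius powers and counting zeros with multiplicity, an idea related to the constructions of subspace designs in~\cite{GK16}.

\begin{lemma}\label{remez}
Let $\cL_0:K^e\to K^{\mu\times r\mu}$ be linear. For $\xi\in K^{r\times e}$ with rows $\xi_1,\ldots,\xi_r$, let $\cL(\xi)$ be the square matrix with block rows $\cL_0(\xi_1),\ldots,\cL_0(\xi_r)$. If $\xi$ is uniform in $\OO^{r\times e}$, then
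$$\EE\,|\det(I+\cL(\xi))|\geq q^{-\omega\mu}.$$
\end{lemma}

\begin{proof}
For a nonzero polynomial $Q$ over $K$ or over $\FF_{q^r}((t))$, let $\ord Q$ be the least order of a coefficient and let $\overline Q$ be the reduction of $t^{-\ord Q}Q$ modulo $t$. For an integral point $a$ and $h\geq0$, let $Q_{a,h}(y)=Q(a+t^hy)$. The numbers $\ord Q_{a,h}$ and $\deg\overline{Q_{a,h}}$ only depend on $a$ modulo $t^h$. If $\overline Q$ has multiplicity $\nu$ at the reduction of $a$, then $Q(a+y)$ has a term of degree $\nu$ whose coefficient has order $\ord Q$. Therefore
\begin{equation}\label{gauss}
\ord Q_{a,h}\leq\ord Q+h\nu\qquad\text{and}\qquad\deg\overline{Q_{a,1}}\leq\nu.
\end{equation}

Now let $Q(\xi)=\det(I+\cL(\xi))$, $o_h=\EE\ord Q_{\xi,h}$, and $d_h=\EE\deg\overline{Q_{\xi,h}}$. Reveal the $t$-adic digits of $\xi$ one at a time. By~\eqref{gauss} and Proposition~\ref{SZ}, $o_{h+1}\leq o_h+d_h/q$ and $d_{h+1}\leq d_h/q$. Moreover, $d_0\leq r\mu$ and $\ord Q_{\xi,h}$ increases to $\ord Q(\xi)$. By monotone convergence,
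\begin{equation}\label{tail}
\EE\ord Q(\xi)\leq o_M+\frac{r\mu q^{-M}}{q-1}.
\end{equation}

To bound $o_M$, diagonalize the regular representation of $\FF_{q^r}$ over $\FF_q$. This gives $\Gamma\in GL_r(\FF_{q^r})$ such that the polynomial matrix
$$J(s)=\Gamma^{-1}\operatorname{diag}(s,s^q,\ldots,s^{q^{r-1}})\,\Gamma$$
satisfies $J(a)\in GL_r(\FF_q)$ for all $a\in\FF_{q^r}^*$. Fix $\xi$ and let
$$f(s)=Q(J(s)\xi)=\det\big(I+(J(s)\otimes I_\mu)\cL(\xi)\big).$$
Conjugating by $\Gamma\otimes I_\mu$ shows that $\deg f\leq\mu(q^r-1)/(q-1)$. Since $f(0)=1$, we have $\ord f\leq0$. For $a\in\FF_{q^r}^*$, the polynomial $f_{a,M}$ is obtained from $Q_{J(a)\xi,M}$ by substituting polynomials with integral coefficients. The multiplicities of $\overline f$ add up to at most $\deg f$, so by~\eqref{gauss}
$$\sum_{a\in\FF_{q^r}^*}\ord Q_{J(a)\xi,M}\leq\sum_{a\in\FF_{q^r}^*}\ord f_{a,M}\leq M\mu\,\frac{q^r-1}{q-1}.$$
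If $\xi$ is uniform, then so is each $J(a)\xi$. Taking expectations yields $o_M\leq M\mu/(q-1)$. Hence $\EE\ord Q(\xi)\leq\omega\mu$ by~\eqref{tail}, and we conclude by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For a subspace $W$ of a coordinate space over $K$, let $\overline W$ be the reduction modulo $t$ of the set of its integral vectors. It is an $\FF_q$-space of the same dimension. Let $z$ be uniform in $(\OO^{m+n})^R$, so that $z\in U$ almost surely. We claim that, for all $p_1,\ldots,p_r\in\FF_q^{m+n}$,
\begin{equation}\label{claim}
\Pr\big[p_1,\ldots,p_r\in\overline{L(z)}\big]\geq q^{-(r+\omega)\mu}.
\end{equation}
The theorem follows from this. Indeed, let $A=c+\sum_{j=1}^ra_j\otimes b_j\in C+B_r$, with $c\in C$, and let $p_j=(a_j,b_j)$. If all the $p_j$ lift to $L(z)$, then $A\in\overline{S(z)}$. Summing over $A$ and using Lemma~\ref{tangent}(2), we get
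$$|C+B_r|\,q^{-(r+\omega)\mu}\leq\EE\,|\overline{S(z)}|\leq q^{N-\delta_R-R\mu}.$$

We now prove~\eqref{claim}. Let $e=m+n-\mu$. For each $e$-dimensional $\Lambda\subseteq\FF_q^{m+n}$ which contains $p_1,\ldots,p_r$, let
$$\Omega_\Lambda=\{z\in U\cap(\OO^{m+n})^R : \overline{L(z)}=\Lambda\},\quad\Delta_\Lambda=\{z\in\Omega_\Lambda : z_j\equiv p_j\bmod t\text{ for }j\leq r\}.$$
Since $z_j\in L(z)$, every integral $z\in U$ with $z_j\equiv p_j$ for $j\leq r$ belongs to exactly one $\Delta_\Lambda$. So $\sum_\Lambda\Pr(\Delta_\Lambda)=q^{-r(m+n)}$, and it suffices to show that
\begin{equation}\label{leaf}
q^{-re}\Pr(\Omega_\Lambda)\geq q^{-\omega\mu}\Pr(\Delta_\Lambda).
\end{equation}

Order the $m+n$ coordinates so that the first $e$ form an information set for $\Lambda$. For $z\in\Omega_\Lambda$ we have $L(z)=\{(u,G(z)u):u\in K^e\}$ with $G(z)\in\OO^{\mu\times e}$. The entries of $G$ are rational functions which are regular on $\Omega_\Lambda$. In particular, $\Omega_\Lambda$ and $\Delta_\Lambda$ are open. For $\xi\in\OO^{r\times e}$, define
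$$\Phi_\xi(z)=\big(z_1+(\xi_1,G(z)\xi_1),\ \ldots,\ z_r+(\xi_r,G(z)\xi_r),\ z_{r+1},\ \ldots,\ z_R\big)\in L(z)^R.$$
Let $\Delta_{\Lambda,\xi}$ be the open set of those $z\in\Delta_\Lambda$ with $\Phi_\xi(z)\in U_0$. On this set $L(\Phi_\xi(z))=L(z)$ by Lemma~\ref{tangent}(1), hence $\Phi_{-\xi}(\Phi_\xi(z))=z$. So $\Phi_\xi$ is injective on $\Delta_{\Lambda,\xi}$, with nonvanishing Jacobian. Its image lies in the set $\Omega_{\Lambda,\xi}$ of those $z'\in\Omega_\Lambda$ such that, for $j\leq r$, the first $e$ coordinates of $z'_j-p_j$ are congruent to $\xi_j$ modulo $t$. By Proposition~\ref{cov},
$$q^{-re}\Pr(\Omega_\Lambda)=\EE_\xi\Pr(\Omega_{\Lambda,\xi})\geq\EE_\xi\int_{\Delta_{\Lambda,\xi}}|\det\Phi_\xi'(z)|\,dz=\int_{\Delta_\Lambda}\EE_\xi|\det\Phi'_\xi(z)|\,dz.$$
The last equality holds because, for fixed $z$, the condition $\Phi_\xi(z)\in U_0$ is Zariski open in $\xi$ and is satisfied by $\xi=0$, hence by almost all $\xi$.

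Let $u\in K^{r\mu}$ collect the last $\mu$ coordinates of $z_1,\ldots,z_r$. On all the other coordinates $\Phi_\xi$ is a translation. Therefore $\det\Phi'_\xi(z)=\det(I+\cL(\xi))$, where $\cL_0(\xi_j)=\partial(G(z)\xi_j)/\partial u$. Lemma~\ref{remez} now gives~\eqref{leaf}.
\end{proof}

\begin{corollary}\label{cor:upper}
If $R\geq1$ and $0\leq r\leq R-\log_qR-2$, then $|C+B_r|\leq q^{N-\delta_R}$.
\end{corollary}

\begin{proof}
The case $r=0$ is clear. Otherwise let $M=\lceil\log_qR\rceil$, so that $\omega\leq\log_qR+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}(1)]
Let $j=\lceil\log_q(1/\varepsilon)\rceil$. Then $R\leq(\gamma-j)-\log_q\gamma-2$. By Corollary~\ref{cor:upper} and~\eqref{strict}, $|C+B_R|\leq q^{N-j}\leq\varepsilon|V|$.
\end{proof}

\section{Random subspaces and generic subspaces}\label{random}

In this section we prove two comparison results. Both reduce to an estimate for a symmetric random walk. For $r,R\geq1$, let
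$$\pi(r,R)=\exp\Big(-\frac{(R-r)^2}{2(R+r)}\Big).$$

\begin{lemma}\label{walk}
Let $1\leq r\leq R$, $0\leq p\leq1/2$, and $B\geq0$. Let $\phi(j,a)$, for $0\leq j\leq r$ and $0\leq a\leq R$, be real numbers such that $\phi(0,a)\leq0$, $\phi(j,0)\leq B$, and
$$\phi(j,a)\leq p\,\phi(j,a-1)+p\,\phi(j-1,a)+(1-2p)\,\phi(j-1,a-1)\quad\text{for }j,a\geq1.$$
Then $\phi(r,R)\leq B\pi(r,R)$.
\end{lemma}

\begin{proof}
Let $\theta=(R-r)/(R+r)$. Since $p(1+\theta)+p(1-\theta)+(1-2p)(1-\theta^2)\leq1$, induction gives $\phi(j,a)\leq B(1-\theta)^{-j}(1+\theta)^{-a}$. We conclude using $(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\geq\theta^2$.
\end{proof}

The first result passes from $\FF$ to $\FF_q$. We degenerate the set of $\FF_q$-points to the scheme defined by the $q$-th powers of the variables, as in the footprint bound. The lengths that appear are those of Hilbert--Kunz theory~\cite{M83}. The advantage of this scheme is that it is invariant under all linear changes of coordinates over $\FF$.

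\begin{proposition}\label{frobenius}
Let $A,W$ be finite-dimensional $\FF$-spaces, let $\beta:\FF^e\otimes A\to W$ be linear, and let $\beta_0$ be its restriction to $Z\otimes A$, where $Z\subseteq\FF^e$ has dimension $r\geq1$. For independent uniform $z_1,\ldots,z_R\in\FF_q^e$, let $\beta_z:A^R\to W$ send $(a_j)_j$ to $\sum_j\beta(z_j\otimes a_j)$.
\begin{enumerate}
\item If $\beta_0$ is surjective and $R\geq r$, then $\EE\dim\coker\beta_z\leq r\dim(A)\,\pi(r,R)$.
\item If $\beta_0$ is injective and $1\leq R\leq r$, then $\EE\dim\ker\beta_z\leq R\dim(A)\,\pi(r,R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We repeatedly use the following fact. If a matrix depends polynomially on $\tau\in\FF$ and has the same rank for all $\tau\neq0$, then its rank at $\tau=0$ is not larger.

Let $P$ be a matrix of linear forms in $y_1,\ldots,y_g$ over $\FF$. It defines a map of free modules over $\FF[y]/(y_1^q,\ldots,y_g^q)$. Let $\rk_0P$ be the rank over $\FF$ of this map, divided by $q^g$. Variables that do not occur in $P$ do not affect $\rk_0P$. Moreover:
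\begin{itemize}
\item[(a)] $\rk_0P$ is at most the average rank of $P$ on $\FF_q^g$. Indeed, replace $y_i^q$ by $y_i^q-\tau^{q-1}y_i$ and use the monomial basis. For $\tau\neq0$ the quotient is the ring of functions on $\tau\FF_q^g$, and $P$ is homogeneous.
\item[(b)] $\rk_0P$ is invariant under invertible linear substitutions over $\FF$, since these preserve the ideal $(y_1^q,\ldots,y_g^q)$.
\item[(c)] Setting some variables to zero does not increase $\rk_0P$. To see this, multiply them by $\tau$ and use (b).
\end{itemize}
Choose a basis of $\FF^e$ which starts with a basis of $Z$, and set to zero the last $e-r$ coordinates of each $z_j$. By (a), (b), and (c),
\begin{equation}\label{hk}
\EE\rk\beta_z\geq\rk_0\big(\beta_0\circ(Y_{r,R}\otimes\mathrm{id}_A)\big),
\end{equation}
where $Y_{r,R}=(y_{ij})$ is an $r\times R$ matrix of distinct variables. Let $\varrho(r,R)=\rk_0Y_{r,R}$. By~\eqref{hk}, the expectation in (1) is at most $(r-\varrho(r,R))\dim A$ and the one in (2) is at most $(R-\varrho(r,R))\dim A$.

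We claim that, for all $r,R\geq1$,
\begin{equation}\label{rec}
q\varrho(r,R)\geq q-1+\varrho(r,R-1)+\varrho(r-1,R)+(q-2)\varrho(r-1,R-1).
\end{equation}
Expand in the powers $y_{11}^a$, $0\leq a<q$. Then $Y_{r,R}$ becomes a matrix over the truncated ring in the other variables, with rows $(i,a)$ and columns $(j,a)$. It has $y_{ij}$ in position $((i,a),(j,a))$ for $(i,j)\neq(1,1)$, a pivot $1$ in position $((1,a+1),(1,a))$ for $a\leq q-2$, and zeros elsewhere. By (b) we may multiply the pivots by $\tau^{-2}$. Then multiply each row and each column containing a pivot by $\tau$, and let $\tau=0$. The result is the direct sum of $I_{q-1}$ and of one submatrix of $Y_{r,R}$ for each $a$. This submatrix includes the first row only if $a=0$ and the first column only if $a=q-1$. This proves~\eqref{rec}.

By~\eqref{rec}, both $j-\varrho(j,a)$ and $j-\varrho(a,j)$ satisfy the recursion of Lemma~\ref{walk} with $p=1/q$. They vanish for $j=0$ and equal $j$ for $a=0$. The two statements follow.
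\end{proof}

The second result needs no linear representation. It is a property of arbitrary $q$-polymatroids, stated here in terms of the corank. For sharp thresholds of monotone families of subspaces, see~\cite{R20}. A function $h$ on subspaces is {\bf supermodular} if $h(S)+h(S')\leq h(S+S')+h(S\cap S')$.

\begin{proposition}\label{exchange}
Let $h\geq0$ be a non-increasing supermodular function on the subspaces of $\FF_q^e$. Let $S_0=\langle u_1,\ldots,u_r\rangle$ and let $v_1,\ldots,v_R\in\FF_q^e$ be independent and uniform, where $1\leq r\leq R$. Then
$$\EE\,h(\langle v_1,\ldots,v_R\rangle)\leq h(S_0)+h(0)\,\pi(r,R).$$
\end{proposition}

\begin{proof}
Let $\phi(j,a)=\EE\,h(\langle u_{j+1},\ldots,u_r,v_1,\ldots,v_a\rangle)-h(S_0)$. Then $\phi(0,a)\leq0$ and $\phi(j,0)\leq h(0)$. For $j,a\geq1$ and $S=\langle u_{j+1},\ldots,u_r,v_1,\ldots,v_{a-1}\rangle$ we have
$$h(S+\langle v_a\rangle)+h(S+\langle v_a+u_j\rangle)\leq h(S)+h(S+\langle u_j,v_a\rangle).$$
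The vector $v_a+u_j$ is uniform and independent of $S$, so $2\phi(j,a)\leq\phi(j,a-1)+\phi(j-1,a)$. Apply Lemma~\ref{walk} with $p=1/2$.
\end{proof}

\section{Random errors}\label{errors}

In this section we complete the proofs of the main theorems. The idea is to append to the received word some columns which consist of noise only. The error channel and the erasure channel then become restrictions of a single random linear map, to a random and to a special subspace respectively. Proposition~\ref{exchange} compares the two.

Fix $R,b\geq1$. Let $c\in C$, $P\in\FF_q^{m\times R}$, $Q_1\in\FF_q^{R\times n}$, and $Q_2\in\FF_q^{R\times b}$ be independent and uniform, and realize $E_R$ as $PQ_1$. Let $X$ be the column space of $P$ and let
$$\Psi=(c+PQ_1\mid PQ_2):\FF_q^n\oplus\FF_q^b\to\FF_q^m.$$
For a subspace $S\subseteq\FF_q^{n+b}$, let $F(S)=H(\Psi|_S)$. The restrictions to $S$ and $S'$ together determine the one to $S+S'$, and each of them determines the one to $S\cap S'$. Hence $-F$ is supermodular.

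We call $S$ a {\bf graph} if $S=\{(u,\Gamma u):u\in\FF_q^n\}$ for some matrix $\Gamma$. In this case $\Psi|_S=c+P(Q_1+Q_2\Gamma)$, so
\begin{equation}\label{graph}
(c,P,\Psi|_S)\text{ has the same distribution as }(c,P,c+E_R).
\end{equation}

In both proofs we use the parameters
$$s=\big\lceil\kappa_1(\sqrt{r\lambda}+\lambda)\big\rceil\qquad\text{and}\qquad\zeta=\exp(-\kappa_1\lambda/12),$$
where $\kappa_1\geq1$ is a large absolute constant and $r$ is $\gamma$ or $\eta$. We let $\kappa=6\kappa_1$ in~\eqref{window}, so that $3s\leq w(r)$. Since $s^2/(4r+6s)\geq\min\{s^2/(8r),s/12\}$, we have
\begin{equation}\label{small}
q^{-s}\leq\zeta\qquad\text{and}\qquad\pi(j,j+s)\leq\zeta\quad\text{for }1\leq j\leq r+s.
\end{equation}
Notice that $\lambda\geq1$ and that each of $\lambda$, $N\log_2q$, and $1/\varepsilon$ is at most $\exp(\lambda)$.

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}(2)]
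Let $r=\gamma$, $a=r+s$, and $b=r+2s$, so that $R\geq b+s$. Since $\delta_r=0$, Proposition~\ref{frobenius}(1) applies to~\eqref{beta}, with $\dim A=m+n$. It gives $\EE\codim T(z)\leq2N\zeta$ for uniform $z\in(\FF_q^{m+n})^a$. As $R\geq a$, we can fix a space $Y\subseteq\FF_q^n$ spanned by $a$ vectors such that
$$\EE\codim(C+\cA(X,Y))\leq2N\zeta.$$

Let $D(S)=m\dim S-F(S)$. This function is nonnegative, non-decreasing, and supermodular. We first bound it at $S_1=Y^\perp\oplus\FF_q^b$. Given $Q_2$, the matrix $PQ_2$ has entropy $m\rk Q_2$. Given $P$ and $Q_2$, the matrix $c+PQ_1$ is uniform in $C+X\otimes\FF_q^n$. The kernel of the restriction to $Y^\perp$ is $\FF_q^m\otimes Y$. By the chain rule, and since conditioning does not increase entropy,
$$F(S_1)\geq m\,\EE\rk Q_2+m\dim Y^\perp-\EE\codim(C+\cA(X,Y)).$$
Therefore $D(S_1)\leq mq^{b-R}+2N\zeta\leq3N\zeta$.

Apply Proposition~\ref{exchange} to $h(S)=D(S^\perp)$, with $S_0=Y\oplus0$ and $b$ random vectors. With probability at least $1/4$ their last $b$ coordinates form an invertible matrix, and then the orthogonal complement of their span is a graph. Since $h\geq0$, from~\eqref{graph} and~\eqref{small} we get
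$$\tfrac14\big(N-H(c+E_R)\big)\leq3N\zeta+m(n+b)\zeta\leq7Ns\zeta.$$
As $s\leq3\kappa_1\lambda N$, the Kullback--Leibler divergence of $c+E_R$ from the uniform distribution on $V$, in natural units, is at most $84\kappa_1\exp(3\lambda)\zeta$. This is at most $\varepsilon^2$ if $\kappa_1$ is large enough. We conclude by Pinsker's inequality and by projecting to $V/C$.
\end{proof}

The next result is the counterpart of Corollary~\ref{cor:upper}.

\begin{corollary}\label{cor:lower}
If $r\geq1$ and $R\geq r+w(r)$, then $|C+B_R|\geq(1-\varepsilon)q^{N-\delta_r}$.
\end{corollary}

\begin{proof}
Take $z$ over $\FF$ with $\codim T(z)=\delta_r$. Some $\delta_r$ matrix units span a complement of $T(z)$. Let $C'$ be the code spanned by $C$ and these matrices. Then $\gamma(C')\leq r$, so $(1-\varepsilon)q^N\leq|C'+B_R|\leq q^{\delta_r}|C+B_R|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoding}]
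Let $r=\eta$, $b=R+s$, and $a=R+2s$. Since $a+s\leq\eta$, there are $X_0\subseteq\FF^m$ and $Y_0\subseteq\FF^n$ of dimension $a+s$ with $C_\FF\cap\cA(X_0,Y_0)=0$. We replace them, one at a time, by spaces defined over $\FF_q$.

Let $A=\FF^n/Y_0$ and $W=V_\FF/(C_\FF+\FF^m\otimes Y_0)$. For $X'\subseteq\FF^m$, the natural map $X'\otimes A\to W$ is injective if and only if $C_\FF\cap\cA(X',Y_0)=0$. By Proposition~\ref{frobenius}(2), this holds with probability at least $1-N\zeta$ if $X'$ is spanned by $a$ uniform vectors of $\FF_q^m$. For each such $X'$, repeat the argument with $A=\FF^m/X'$ and $W=V_\FF/(C_\FF+X'\otimes\FF^n)$. With probability at least $1-N\zeta$, $a$ uniform vectors of $\FF_q^n$ are independent and their span $Y$ satisfies $C_\FF\cap\cA(X',Y)=0$. Since $R\leq a$, and $2N\zeta<1$ for large $\kappa_1$, we can fix $Y\subseteq\FF_q^n$ of dimension $a$ such that
$$\Pr[C\cap\cA(X,Y)\neq0]\leq2N\zeta.$$

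Let $\Theta=(c,X)$, which takes at most $q^{2N}$ values. Given $\Theta$, the map $\Psi|_S$ is uniform in a translate of $\operatorname{Hom}(S,X)$. Hence
$$H(\Theta\mid\Psi|_S)=H(\Theta)+\dim S\cdot\EE\dim X-F(S)$$
is supermodular in $S$. It is also nonnegative and non-increasing. The same three properties then hold for
$$h(S)=H\big(\Theta\mid\Psi|_{(Y^\perp\oplus0)+S}\big).$$

Let $S_0=0\oplus\FF_q^b$. The columns of $PQ_2$ span $X$, except with probability at most $q^{R-b}\leq\zeta$. The space $X$ and the restriction of $c+PQ_1$ to $Y^\perp$ determine $c$ modulo $\cA(X,Y)$. So $\Theta$ can be recovered from the restriction of $\Psi$ to $Y^\perp\oplus\FF_q^b$ with error probability $p\leq3N\zeta$. By Fano's inequality, $h(S_0)\leq2\sqrt p+2Np$.

Apply Proposition~\ref{exchange} with $a$ random vectors. With probability at least $1/4$ their images in $\FF_q^n/Y^\perp$ form a basis, and then together with $Y^\perp\oplus0$ they span a graph. By~\eqref{graph} and~\eqref{small},
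$$H(c\mid c+E_R)\leq4\big(2\sqrt p+2Np+2N\zeta\big)\leq\frac{\varepsilon}{16\log_2q}$$
if $\kappa_1$ is large enough.

A matrix of rank $R$ has exactly $|GL_R(\FF_q)|$ factorizations $PQ_1$. A matrix of smaller rank has at least as many, since it has one with $P$ of rank $R$. Suppose that $E_R$ has rank $R$ and that $E_R+C$ contains another matrix of rank at most $R$. Then the posterior probability of $c$ given $c+E_R$ is at most $1/2$. By Markov's inequality, this happens with probability at most $H(c\mid c+E_R)\log_2q\leq\varepsilon/16$. Finally, $E_R$ has rank $R$ with probability at least $1/16$, and in that case it is uniform among the matrices of rank $R$.
\end{proof}

\begin{remark}\label{rmk:converse}
Let $\eta<R\leq n$, so that $e_R=\delta_R+k-(m-R)(n-R)\geq1$. There are at least $\frac14q^{R(m+n-R)}$ matrices of rank $R$. By Theorem~\ref{thm:count} with $r=R$ and $M=0$, the proportion of them which any given syndrome decoder corrects is at most
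$$4q^{-e_R+R(m+n)/(q-1)}.$$
This tends to zero along the extensions of $\FF_q$. Thus, by Theorem~\ref{thm:decoding}, a code corrects over its own field as many random errors as it does over any large extension, up to $w(\eta)$. We leave open whether it can correct substantially more than $\eta$ over a small field.
\end{remark}

\section{Comparison with generalized radii and code distances}\label{comparison}

We now return to the invariants of~\cite{CGL25}. For $1\leq i\leq N-k$, the $i$-th {\bf generalized radius} of $C$ is
$$\rho_i(C)=\max_{\dim D=i}\ \min\{\rk(A-c)\ :\ A\in D\setminus0,\ c\in C\},$$
where $D$ ranges over the subspaces of $V$. In particular, $\rho_1$ is the covering radius. The {\bf supercode distance} $\alpha_{k+i}(C)$ is the largest minimum distance of a $(k+i)$-dimensional code containing $C$. Let $C_\ell$ be the extension of $C$ to $\FF_{q^\ell}$. The {\bf asymptotic code distance} is $\alpha^\infty_{k+i}(C)=\max_\ell\alpha_{k+i}(C_\ell)$.

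These are worst-case quantities, and a factor $2$ appears. It has the same origin as in the bound of Blekherman and Teitler~\cite{BT15} on the maximum rank over $\mathbb{R}$ and $\mathbb{C}$.

\begin{theorem}\label{thm:radii}
Let $1\leq i\leq N-k$ and $\lambda_0=\ln(4N)$. Then
$$\gamma_i-\log_q\gamma_i-3<\rho_i(C)\leq2\gamma_i+4\sqrt{\gamma_i\lambda_0}+4\lambda_0+2.$$
\end{theorem}

\begin{proof}
For the lower bound, we may assume that $r=\lfloor\gamma_i-\log_q\gamma_i-3\rfloor\geq0$. By Corollary~\ref{cor:upper} with $R=\gamma_i-1$, the image of $B_r$ in $V/C$ has at most $q^{N-k-i}$ elements. The expected number of its nonzero elements in a random $i$-dimensional subspace of $V/C$ is at most $(q^{N-k-i}-1)(q^i-1)/(q^{N-k}-1)<1$. Hence $\rho_i(C)\geq r+1$.

For the upper bound, let $r=\gamma_i$ and $R=r+\lceil2\sqrt{r\lambda_0}+2\lambda_0\rceil$, so that $\pi(r,R)\leq1/(4N)$. As in Corollary~\ref{cor:lower}, there is a code $C'\supseteq C$ with $\dim C'<k+i$ and $\delta_r(C')=0$. By Proposition~\ref{frobenius}(1), $C'+\cA(X,Y)=V$ for some $X\subseteq\FF_q^m$ and $Y\subseteq\FF_q^n$ of dimension at most $R$. Then $C+\cA(X,Y)$ has codimension less than $i$, so it meets every $i$-dimensional space nontrivially. Hence $\rho_i(C)\leq2R$.
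\end{proof}

\begin{corollary}\label{cor:extension}
Let $1\leq i\leq N-k$. For all $\ell,\ell'\geq1$,
$$\rho_i(C_\ell)\leq2\rho_i(C_{\ell'})+O\big(\sqrt{\rho_i(C_{\ell'})\lambda_0}+\lambda_0\big).$$
If $C\neq0$, then also
$$\alpha_{k+i}(C)\leq\alpha_{k+i}^\infty(C)\leq2\alpha_{k+i}(C)+O\big(\sqrt{\alpha_{k+i}(C)\lambda_0}+\lambda_0\big).$$
The implied constants are absolute.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:radii}, since $\gamma_i(C_\ell)=\gamma_i(C_{\ell'})\leq n$. For the second, use that $\alpha_{k+i}(C_\ell)=\min\{d_{\min}(C_\ell),\rho_i(C_\ell)\}$ by~\cite[Section 5]{CGL25}, and that $d_{\min}(C_\ell)\leq d_{\min}(C)$.
\end{proof}

\begin{remark}
The equality $d_{\min}(C_\ell)=d_{\min}(C)$ stated in~\cite[Section 6]{CGL25} may fail for matrix codes, and we do not use it. The regular representation of $\FF_{q^n}$ has minimum distance $n$, while its extension to $\FF_{q^n}$ is conjugate to the space of diagonal matrices.
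\end{remark}

The zero code has $\rho_1=\gamma=n$, so the leading constant in the lower bound of Theorem~\ref{thm:radii} is optimal. The next example shows that the factor $2$ in that theorem and in the first part of Corollary~\ref{cor:extension} is optimal as well. So the covering radius, unlike the typical distance, does depend on the field to first order.

\begin{example}
Fix $q$, let $m=n=2uq$, and index by $b\in\FF_q$ the $q$ diagonal blocks of size $2u$. Let $C$ consist of the matrices whose diagonal blocks all have the form $\left(\begin{smallmatrix}aI_u&0\\0&*\end{smallmatrix}\right)$ for one common scalar $a$, the remaining entries being arbitrary. A matrix whose $b$-th diagonal block is $\left(\begin{smallmatrix}bI_u&I_u\\I_u&0\end{smallmatrix}\right)$ for every $b$ is at distance at least $2u$ from each codeword, as one sees from the block $b=a$. Hence $\rho_1(C)\geq2u$.

Now let $q^\ell>uq$ and take any matrix over $\FF_{q^\ell}$. Choose $a$ which is not an eigenvalue of any of its $q$ upper left $u\times u$ corners. By subtracting a codeword we can make each diagonal block of rank $u$, say equal to $P_bQ_b$ with $P_b$ of size $2u\times u$, and make the block in position $(b,b')$ equal to $P_bQ_{b'}$. So $\rho_1(C_\ell)\leq u$. Letting $\ell\to\infty$ in Theorem~\ref{thm:radii} gives $\gamma\leq u+3$. Notice that $\lambda_0=o(u)$ as $u\to\infty$.
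\end{example}

Finally, for fixed $q$, a term of order $\log N$ is needed in Theorem~\ref{thm:cutoff}(2) and in the upper bound of Theorem~\ref{thm:radii}.

\begin{example}
Let $m=q^n-1$ and index the rows $A_v$ of a matrix $A$ by the nonzero $v\in\FF_q^n$. Let $C$ be the kernel of the syndrome map $A\mapsto(A_v\cdot v)_v$. If $y\in\FF^n$ is orthogonal to none of the $v$, then $C_\FF+\FF^m\otimes y=V_\FF$. So $\gamma=1$. However, the syndrome of a matrix of rank at most $r$ over $\FF_q$ vanishes at the nonzero vectors of some $(n-r)$-dimensional subspace. Therefore
$$|C+B_r|\leq q^{rn+1-q^{n-r}}|V|.$$
As $n\to\infty$, almost all matrices are at distance more than $n/2$ from $C$, while $\log_qN\leq2n$.
\end{example}

\end{document}
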